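# THE ERROR FLOOR OF INEXACT RIEMANNIAN FRANK–WOLFE ON CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately Riemannian Frank–Wolfe can solve a smooth geodesically convex problem when each update carries an endpoint error of size $u$ and all iterates must be feasible. Let $\ell(\tau)$ be the length of the longest chord whose midpoint is within $\tau/4$ times that length of the boundary. On every convex body on which squared distances are strongly convex, the best objective gap that a descent step rule can guarantee has order $\sqrt u\,\ell(\sqrt u)$, and short steps attain it. This error floor has order $u$ if and only if the body is geodesically strongly convex. It has order $\sqrt u$ if the boundary contains a geodesic segment. Feasibility, in contrast, costs only a constant factor in $u$ on every body. For chart Euler on rotation balls, the sufficient precision for accuracy $\varepsilon$ drops from $4\log_2(1/\varepsilon)+O(1)$ to $\log_2(1/\varepsilon)+O(1)$ bits. Without a descent test, short steps and exact line search can cycle at the floor on every Euclidean body, and planar examples show that no step rule improves the general exponent $1/2$.

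## 1 INTRODUCTION

Riemannian Frank–Wolfe minimizes a function over a geodesically convex set by repeatedly moving toward a feasible minimizer of a linear model (Weber & Sra, 2023). At fixed working precision, each stored iterate misses the intended point by up to some distance $u$. This error does not shrink as the run proceeds. It can push an iterate out of the set, and it eventually competes with the decrease that a step achieves.

Anonymous (2026) treats both effects on strongly convex sets. For a step $\eta$ along a chord of length $d$, the endpoint error must fit within a geometric budget $\alpha\eta(1-\eta)d^2$ and a progress tolerance $c\eta^2d^2$. These tolerances vanish near convergence, so the precision has to grow. On rotation balls, their Theorem D.5 shows that $4\log_2(1/\varepsilon)+O(1)$ bits suffice for accuracy $\varepsilon$. That analysis does not say how many bits are necessary or what happens on other sets.

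Most work on inexact Frank–Wolfe perturbs the oracle or the gradient (Jaggi, 2013; Freund & Grigas, 2016; Hu, 2026). Such errors are multiplied by the step size, whereas an endpoint error is not. Cherkaev et al. (2019) analyse a quantized Frank–Wolfe method for margin maximization and show that quantization error of order $\varepsilon^2$ suffices. In exact arithmetic, curvature of the set is known to govern the convergence rate (Garber & Hazan, 2015; Kerdreux et al., 2021; Scieur et al., 2026), with matching lower bounds on $\ell_p$ balls (Halbey et al., 2026). We know of no earlier result that identifies the attainable accuracy for a given feasible set.

We ask the following question.

*Which property of the feasible set decides the accuracy that Riemannian Frank–Wolfe can reach at a fixed precision?*

**Contributions.** First, we show that feasibility requires no curvature of the boundary (Section 3), and that short steps retain a fixed fraction of their guaranteed decrease down to an explicit threshold (Section 4). On rotation balls this reduces the leading coefficient of the sufficient precision from four to one.

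Second, we prove that the threshold is sharp, body by body, and express it through the longest nearly flat chord (Section 5). This characterizes strong convexity by numerical stability: the strongly convex bodies are exactly those with a floor proportional to $u$.

Third, we prove lower bounds for runs that accept uphill steps (Section 6).

All lower bounds are worst-case statements over endpoint errors and starting points. Proofs are in Appendix A.

## 2 SETTING AND GEOMETRY

Let $\mathcal M$ be a complete connected Riemannian manifold of dimension at least two, with distance $d$.

**Assumption 2.1** (convex body)**.** The set $\mathcal C$ is compact, has nonempty interior, and lies in an open set $V$ with the following properties. Any $x,y\in V$ are joined by a unique minimizing geodesic $\gamma_{xy}\colon[0,1]\to V$, every geodesic segment in $V$ is minimizing, and $\operatorname{Log}_xy:=\gamma_{xy}'(0)$ is smooth on $V\times V$. For $x,y\in\mathcal C$, the chord $\gamma_{xy}$ lies in $\mathcal C$.

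This assumption holds throughout. Write $D=\operatorname{diam}\mathcal C$, and let $\operatorname{clr}(y)=\operatorname{dist}(y,\partial\mathcal C)$ be the *clearance* of $y\in\mathcal C$. Fix an *anchor* $o\in\mathcal C$ with $r:=\operatorname{clr}(o)>0$.

Choose $u_0>0$ such that $U:=\{y:\operatorname{dist}(y,\mathcal C)\le u_0\}\subset V$. By compactness there is $\Lambda\ge1$ such that, for each $x\in\mathcal C$, $\operatorname{Log}_x$ is $\Lambda$-Lipschitz on $U$ and $\operatorname{Exp}_x$ is $\Lambda$-Lipschitz on the ball of radius $D+u_0$. In Euclidean space, $\Lambda=1$.

For $L,G>0$, the class $\mathcal F(L,G)$ consists of the functions $F$ that are $C^1$ near $\mathcal C$ and satisfy, for all $x,y\in\mathcal C$,

$$0\le F(y)-F(x)-\langle\operatorname{grad}F(x),\operatorname{Log}_xy\rangle\le\tfrac L2d^2(x,y),\qquad\|\operatorname{grad}F(x)\|\le G.$$

With $F^\star=\min_{\mathcal C}F$, the Frank–Wolfe gap is

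$$\operatorname{gap}(x):=\max_{q\in\mathcal C}\langle-\operatorname{grad}F(x),\operatorname{Log}_xq\rangle\ \ge\ F(x)-F^\star .$$

A maximizer $q$ is an *exact target* at $x$.

The body is *geodesically $\alpha$-strongly convex* if $\operatorname{clr}(\gamma_{xy}(t))\ge\alpha t(1-t)d^2(x,y)$ for all $x,y\in\mathcal C$ and $t\in[0,1]$, where $\alpha>0$ (Scieur et al., 2026). We need a version of this modulus that depends on a resolution.

**Definition 2.2** (flat chords and effective modulus)**.** The *depth* of a chord is $\Delta(x,y):=4\operatorname{clr}(\gamma_{xy}(\frac12))$. The chord is *$\tau$-flat* if $\Delta(x,y)\le\tau\,d(x,y)$. Let $\ell_{\mathcal C}(\tau)$ be the greatest length of a $\tau$-flat chord, and put

$$\alpha_{\mathcal C}(\tau):=\inf_{x\ne y\in\mathcal C}\frac{\Delta(x,y)+\tau\,d(x,y)}{d^2(x,y)}. \tag{1}$$

The function $\alpha_{\mathcal C}(\tau)$ is nondecreasing, $\alpha_{\mathcal C}(\tau)/\tau$ is nonincreasing, and $\alpha_{\mathcal C}(\tau)\ge\tau/D$. On an $\alpha$-strongly convex body, $\alpha_{\mathcal C}(\tau)\ge\alpha$.

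The next condition is needed only to construct objectives for the lower bounds.

**Assumption 2.3** (convex squared distances)**.** For each $x\in\mathcal C$, the Hessian of $d^2(x,\cdot)$ is positive definite at every point of $\mathcal C$.

By Hessian comparison, this holds on Hadamard manifolds, and also when the sectional curvature is at most $\kappa>0$ and $D<\pi/(2\sqrt\kappa)$. In particular, it holds for balls of radius below $\pi/2$ in $\mathrm{SO}(3)$ with the rotation-angle metric.

Unless stated otherwise, $c$ and $K$ denote positive constants that depend only on the data fixed in this section and may change between occurrences. The symbol $\asymp$ means equality up to such constants.

## 3 FEASIBLE INEXACT UPDATES

**Definition 3.1** (realization)**.** A *realization of accuracy $u$* is a map $R\colon\mathcal C\times\mathcal C\times[0,1]\to\mathcal C$ with $d(R(x,q,\eta),\gamma_{xq}(\eta))\le u$.

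Requiring $R$ to take values in $\mathcal C$ costs little. Shrinking toward an interior point is a standard Euclidean device (see, for example, Flaxman et al., 2005), and it tolerates both curvature and its own error.

**Proposition 3.2** (repair)**.** *Let $u\le\min\{u_0,r/(2\Lambda^4)\}$ and $t=2\Lambda^4u/r$. If $z\in\mathcal C$, $d(\tilde z,z)\le u$, and $d(\hat z,\gamma_{\tilde zo}(t))\le u$, then $\hat z\in\mathcal C$ and $d(\hat z,z)\le4\Lambda^4(D/r)\,u$.*

Two calls to a geodesic routine with error $u$ therefore give a realization of accuracy $O(u)$, without a membership test or a projection.

**Definition 3.3** (error floor)**.** A point $x\in\mathcal C$ is *blocked* for $(F,R)$ if $F(R(x,q,\eta))\ge F(x)$ for every exact target $q$ and every $\eta\in[0,1]$. The *error floor* $E_{\mathcal C}(u)$ is the supremum of $F(x)-F^\star$ over all $F\in\mathcal F(L,G)$, all realizations $R$ of accuracy $u$, and all blocked $x$.

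A *descent rule* chooses an exact target and a step by any means, and accepts the computed endpoint only if it lowers $F$. Backtracking and line search over computed endpoints are examples. No descent rule leaves a blocked point, even with complete knowledge of $F$ and $R$. Hence none guarantees an objective gap below $E_{\mathcal C}(u)$.

## 4 CONVERGENCE DOWN TO THE FLOOR

Put $\theta:=1/(96\Lambda^2)$. The following method needs its target and its step only up to constant factors.

**Algorithm 1** Inexact Riemannian Frank–Wolfe with short steps

Given $x_0\in\mathcal C$, repeat for $k=0,1,\dots$ while $\operatorname{gap}(x_k)>0$:

1. Find $q_k\in\mathcal C$ with $g_k:=\langle-\operatorname{grad}F(x_k),\operatorname{Log}_{x_k}q_k\rangle\ge\frac12\operatorname{gap}(x_k)$.
2. With $d_k:=d(x_k,q_k)$ and $\bar\eta_k:=\min\{1,g_k/(Ld_k^2)\}$, choose $\eta_k\in[\bar\eta_k/4,\bar\eta_k]$.
3. Compute $x_{k+1}\in\mathcal C$ with

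$$d\big(x_{k+1},\gamma_{x_kq_k}(\eta_k)\big)\le u+\theta\,\eta_k\,\Delta(x_k,q_k). \tag{2}$$

Every realization of accuracy $u$ satisfies (2).

**Theorem 4.1** (descent above the floor)**.** *Let $F\in\mathcal F(L,G)$, $u>0$, $B:=\max\{LD^2,GD\}$, and*

$$\varepsilon_u:=\frac{1536\,\Lambda^2Lu}{\alpha_{\mathcal C}\big(\sqrt{Lu/G}\big)}+128\,\Lambda Gu .$$

(i) Descent. *If $\operatorname{gap}(x_k)\ge\varepsilon_u$, then $F(x_{k+1})\le F(x_k)-\bar\eta_kg_k/20$.*

(ii) Rate. *For every $\varepsilon\ge\varepsilon_u$, some $k\le1+160B/\varepsilon$ has $\operatorname{gap}(x_k)<\varepsilon$.*

(iii) Line search. *Part (ii) also holds if $\eta_k$ minimizes $F$ along the exact chord and $x_{k+1}\in\mathcal C$ has endpoint error at most $u$.*

The usual guarantee for an exact short step is a decrease of $\bar\eta_kg_k/2$. Rates derived from that inequality therefore persist above $\varepsilon_u$, with changed constants. On a strongly convex body, $\alpha\eta(1-\eta)d^2\le\eta\Delta$. Thus (2) admits a fixed fraction of the geometric budget, with no quadratic progress tolerance.

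The proof compares the decrease with the damage $\|\operatorname{grad}F(x_k)\|\,u$ caused by the endpoint error. On a curved body the decrease contains the same gradient factor, which cancels. This is why the theorem needs neither a lower bound on the gradient nor strong convexity of $F$.

**Corollary 4.2** (precision on rotation balls)**.** *Let $\mathcal C\subset\mathrm{SO}(3)$ be a ball of radius $\rho<\pi/2$. Assume an exact feasible oracle and the $b$-bit primitive-error model of Anonymous (2026, Assumption D.1), and suppose that $g_k$ is evaluated with error $O(2^{-b})$. Algorithm 1 can then be implemented by chart Euler, with a fixed number of sub-steps and one fixed precision*

$$b=\log_2(1/\varepsilon)+O(1).$$

*All iterates are feasible, no step is rejected, and the run stops after $O(1/\varepsilon)$ steps with $\operatorname{gap}(x_k)\le\varepsilon$.*

Unlike the open-loop schedule of Anonymous (2026), this implementation uses $L$ and an estimate of $g_k$. The estimate also supplies a stopping certificate.

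## 5 GEOMETRY OF FLAT CHORDS AND THE SHARP FLOOR

The infimum in (1) ranges over all chords, while our lower bound is built on a flat one. The following result connects the two.

**Theorem 5.1** (flat chords determine the modulus)**.** *For $0<\tau\le1$,*

$$\tfrac12\,\ell_{\mathcal C}(\tau)\le\tau/\alpha_{\mathcal C}(\tau)\le K\,\ell_{\mathcal C}(\tau).$$

The proof bends a chord outward until it touches the boundary and then takes a short chord of the bent curve. No boundary regularity is required. The theorem plays the role of Figiel's (1976) result that a Banach-space modulus of convexity, divided by the square of its argument, is increasing up to a constant. A related local criterion for strongly convex sets in Hilbert space is due to Weber & Reißig (2013).

**Our main result** uses a single realization, independent of the objective:

$$R_u(x,q,\eta):=\gamma_{zo}(u/D),\qquad z=\gamma_{xq}(\eta). \tag{3}$$

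It moves each exact endpoint toward the anchor by at most $u$.

**Theorem 5.2** (the error floor)**.** *Under Assumption 2.3, the following hold for all sufficiently small $u$.*

(i) Descent rules.

$$E_{\mathcal C}(u)\ \asymp\ \varepsilon_u\ \asymp\ \frac{u}{\alpha_{\mathcal C}(\sqrt u)}\ \asymp\ \sqrt u\;\ell_{\mathcal C}(\sqrt u).$$

*The lower bound is attained by $R_u$ and a geodesically strongly convex objective.*

(ii) Arbitrary rules. *There is $F\in\mathcal F(L,G)$ such that every output $y$ of $R_u$ has $F(y)-F^\star\ge cu$.*

By (i), short steps are optimal among descent rules, up to a constant, on each individual body. By (ii), no guarantee based only on an $O(2^{-b})$ endpoint-error bound can improve the leading coefficient in Corollary 4.2.

**Corollary 5.3** (stability characterizes strong convexity)**.** *Under Assumption 2.3, as $u\to0$:*

(i) *$E_{\mathcal C}(u)=O(u)$ if and only if $\mathcal C$ is geodesically strongly convex.*

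(ii) *$E_{\mathcal C}(u)\asymp\sqrt u$ if some nondegenerate chord has its midpoint on $\partial\mathcal C$, and $E_{\mathcal C}(u)=o(\sqrt u)$ otherwise.*

| Feasible set | $\ell_{\mathcal C}(\tau)$ | Floor | Bits, up to $O(1)$ |
|---|---|---|---|
| Strongly convex body | $\tau$ | $u$ | $\log_2(1/\varepsilon)$ |
| $\ell_p$ ball in fixed dimension, $2\le p<\infty$ | $\tau^{1/(p-1)}$ | $u^{p/(2p-2)}$ | $(2-\frac2p)\log_2(1/\varepsilon)$ |
| Polytope, or product of two or more rotation balls | $1$ | $\sqrt u$ | $2\log_2(1/\varepsilon)$ |

Table 1: Orders of the floor, and the precision that is necessary and sufficient for descent rules when $u\asymp2^{-b}$.

## 6 RUNS WITHOUT A DESCENT TEST

Accepting an uphill endpoint lets a method leave a blocked point. In Euclidean space, this does not lower the floor of the two standard step rules.

**Theorem 6.1** (cycles at the floor)**.** *Let $\mathcal C$ be a Euclidean convex body and let $u$ be sufficiently small. There are a polynomial $F\in\mathcal F(1,2D)$ of degree at most two and points $x,x'\in\mathcal C$, possibly equal, with the following properties.*

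(i) *The exact targets at $x$ and $x'$ are unique.*

(ii) *For both the short step $\bar\eta$ and exact line search, the exact update of each point lies within $u$ of the other.*

(iii) *At both points, $F-F^\star\ge c\sqrt u\,\ell_{\mathcal C}(\sqrt u)$.*

The cycle is the classical zigzag (Canon & Cullum, 1968) with its slow drift cancelled by the error. Its two targets are the endpoints of a chord attaining (1). Ordinary rounding can produce such a cycle.

**Example 6.2** (round to nearest)**.** Let $F(y,z)=z+y^2/2$ on $[-1,1]\times[0,1]$. Round both coordinates to the nearest multiple of $u=4^{-j}$, $j\ge2$, and let $t=\sqrt u/4$, which is such a multiple. At $(t,t)$ the target is $(-1,0)$ and $\bar\eta=t(2+t)/(1+2t+2t^2)\le2t$. The exact update is

$$\Big(-t+\frac{t^2(1+3t)}{1+2t+2t^2},\ \ t-\bar\eta t\Big).$$

Each coordinate is within $2t^2=u/8$ of the corresponding coordinate of $(-t,t)$. By symmetry, the rounded run alternates between $(\pm t,t)$ forever, with objective gap above $\sqrt u/4$.

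The last result allows any step sizes.

**Theorem 6.3** (arbitrary steps)**.** *Let $p>3$, $\mathcal C=\{(y,z):|y|^p+|1-z|^p\le1\}$, $F(y,z)=z+y^2/2$, and $0<u\le1$. There is a realization of accuracy $u$ such that every run from $(\frac12,1)$ with exact targets and arbitrary $\eta_k\in[0,1]$ satisfies*

$$F(x_k)-F^\star\ \ge\ \frac{u^{\frac12+\frac1{p-1}}}{8\sqrt p}\qquad\text{for all }k.$$

Letting $p$ grow shows that no step rule guarantees accuracy $O(u^a)$ with a fixed $a>\frac12$ on all smooth, strictly convex planar bodies.

## 7 CONCLUSION AND LIMITATIONS

At endpoint accuracy $u$, the longest $\sqrt u$-flat chord determines the accuracy attainable by descent steps. An interior ball is enough for feasibility, while strong convexity is exactly the condition for a floor of order $u$.

The constants depend on the body and are not optimized. The cycle theorem is proved only in Euclidean space, and we do not determine the floor of the best uphill rule on each body. Unbiased rounding and compensated summation use information beyond an endpoint-error bound and may do better. Corollary 4.2 is conditional on the cited primitive-error model. We report no numerical experiments.

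## A PROOFS

Section A.1 collects two geometric lemmas. Sections A.2–A.3 prove the upper bounds, Sections A.4–A.5 identify the floor, and Sections A.6–A.7 treat runs without a descent test.

### A.1 Clearance, support, and the proof of Proposition 3.2

For $x\in\mathcal C$, put $A_x:=\operatorname{Log}_x\mathcal C$ and $S_x(w):=\max_{v\in A_x}\langle w,v\rangle$.

**Lemma A.1** (clearance along chords)**.** *Let $x,y\in\mathcal C$ and $t\in[0,1]$. (i) $A_x$ contains the closed ball of radius $\operatorname{clr}(y)/\Lambda$ about $\operatorname{Log}_xy$. (ii) $\operatorname{clr}(\gamma_{xy}(t))\ge t\operatorname{clr}(y)/\Lambda^2$.*

*Proof.* The map $\operatorname{Log}_x$ is a diffeomorphism of $V$ onto an open set, so it sends $\partial\mathcal C$ onto $\partial A_x$. It is $\Lambda$-bi-Lipschitz on $\mathcal C$. Hence

$$\operatorname{clr}(y)/\Lambda\le\operatorname{dist}(\operatorname{Log}_xy,\partial A_x)\le\Lambda\operatorname{clr}(y),$$

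which gives (i). Convexity of $\mathcal C$ gives $tA_x\subseteq A_x$, so $A_x$ contains the ball of radius $t\operatorname{clr}(y)/\Lambda$ about $t\operatorname{Log}_xy$. The right inequality, applied at $\gamma_{xy}(t)$, gives (ii). □

The first assertion below is the classical supporting half-space property (Cheeger & Gromoll, 1972).

**Lemma A.2** (support near the boundary)**.** *Let $x\in\operatorname{int}\mathcal C$ have nearest boundary point $p$. Put $n=-\operatorname{Log}_px/\operatorname{clr}(x)$ and $w_0=\operatorname{Log}_xp/\operatorname{clr}(x)$. Then $S_p(n)=0$ and $S_x(w_0)\le K\operatorname{clr}(x)$.*

*Proof.* Suppose $\langle n,\operatorname{Log}_py\rangle>0$ for some $y\in\mathcal C$. The gradient of $d(x,\cdot)$ at $p$ is $n$. Therefore the geodesic from $y$ through $p$, slightly prolonged, enters the open ball of radius $\operatorname{clr}(x)$ about $x$ and ends at an interior point $y'$. It lies in $V$, so it equals $\gamma_{yy'}$. Lemma A.1(ii) then gives $\operatorname{clr}(p)>0$, a contradiction.

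Let $\xi$ be the unit-speed geodesic from $x$ to $p$. For $y\in\mathcal C$, the derivative of $\langle\xi'(t),\operatorname{Log}_{\xi(t)}y\rangle$ is uniformly bounded, by smoothness on $\mathcal C\times\mathcal C$. The function is nonpositive at $t=\operatorname{clr}(x)$, so it is at most $K\operatorname{clr}(x)$ at $t=0$. □

*Proof of Proposition 3.2.* The map $y\mapsto\gamma_{yo}(t)=\operatorname{Exp}_o((1-t)\operatorname{Log}_oy)$ is $\Lambda^2$-Lipschitz on $U$. Thus $d(\hat z,\gamma_{zo}(t))\le2\Lambda^2u$. By Lemma A.1(ii), $\gamma_{zo}(t)$ has clearance at least $tr/\Lambda^2=2\Lambda^2u$, so $\hat z\in\mathcal C$. Finally, $d(\hat z,z)\le2\Lambda^2u+tD\le4\Lambda^4Du/r$. □

### A.2 Proof of Theorem 4.1

Fix an iteration with $\operatorname{gap}(x_k)\ge\varepsilon_u$ and drop the index. Put $\lambda=\|\operatorname{grad}F(x)\|$, $\Delta=\Delta(x,q)$, $\tau=\sqrt{Lu/G}$, and $a=\alpha_{\mathcal C}(\tau)$.

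*The gap controls the depth.* We use the midpoint argument of Garber & Hazan (2015). By Lemma A.1(i), $A_x$ contains the ball of radius $\Delta/(4\Lambda)$ about $\frac12\operatorname{Log}_xq$. Hence $2g\ge\operatorname{gap}(x)\ge g/2+\lambda\Delta/(4\Lambda)$, that is,

$$\lambda\Delta\le6\Lambda g. \tag{4}$$

*The decrease dominates the error.* We claim that

$$\bar\eta g\ge64\Lambda\lambda u. \tag{5}$$

Since $g\ge\varepsilon_u/2$, we have $g\ge64\Lambda Gu$ and $g\ge768\Lambda^2Lu/a$. The first inequality proves (5) if $\bar\eta=1$. Otherwise $\bar\eta g=g^2/(Ld^2)$, and (1) gives $ad^2\le\Delta+\tau d$.

- If $\Delta\ge\tau d$, then (4) gives $d^2\le12\Lambda g/(\lambda a)$. Thus $\bar\eta g\ge g\lambda a/(12\Lambda L)\ge64\Lambda\lambda u$.
- If $\Delta<\tau d$, then $d\le2\tau/a$. Thus $\bar\eta g\ge g^2a^2G/(4L^2u)\ge64\Lambda Gu$.

*(i)* Let $e$ be the endpoint error. By (2), (4), (5), and $\eta\ge\bar\eta/4$,

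$$e\le\frac{\eta g}{16\Lambda\lambda}+\frac{\eta g}{16\Lambda\lambda}=\frac{\eta g}{8\Lambda\lambda}\le\frac{\eta d}8,$$

where the last step uses $g\le\lambda d$. The next iterate $x^+$ satisfies $\|\operatorname{Log}_xx^+-\eta\operatorname{Log}_xq\|\le\Lambda e$. Smoothness and $L\eta d^2\le g$ give

$$F(x^+)-F(x)\le-\eta g+\Lambda\lambda e+\tfrac L2(\eta d+e)^2\le-\big(1-\tfrac18-\tfrac{81}{128}\big)\eta g\le-\frac{\bar\eta g}{20}.$$

*(ii)* Since $g\le GD$, we have $\bar\eta g\ge g^2/B\ge\operatorname{gap}(x)^2/(4B)$. As long as $\operatorname{gap}(x_k)\ge\varepsilon$, the values $h_k=F(x_k)-F^\star$ therefore obey

$$0\le h_{k+1}\le h_k-\frac{\max\{h_k,\varepsilon\}^2}{80B}. \tag{6}$$

Taking reciprocals gives $h_k\le80B/k$, so $h_k\le\varepsilon$ after $\lceil80B/\varepsilon\rceil$ steps. Inequality (6) can then hold for at most $80B/\varepsilon$ further steps.

*(iii)* Let $z_0=x_0$, and let $z_{k+1}$ be the exact line-search point. Comparison with the short step gives $F(z_{k+1})\le F(x_k)-\bar\eta_kg_k/2$. Convexity at $x_k$ and (5) give

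$$F(x_k)\le F(z_k)+\lambda_ku\le F(z_k)+\bar\eta_kg_k/64.$$

Hence $F(z_{k+1})\le F(z_k)-\operatorname{gap}(x_k)^2/(9B)$. Also $F(z_k)-F^\star\le\operatorname{gap}(x_k)+Gu\le2\operatorname{gap}(x_k)$. Thus (6) holds with $h_k=F(z_k)-F^\star$. □

### A.3 Proof of Corollary 4.2

Let $o$ be the centre of the ball and put $u_b=2^{-b}$. Chart Euler integrates the geodesic by $N$ explicit Euler sub-steps in the coordinates $\operatorname{Log}_o$. We use the following facts from Anonymous (2026, Propositions 5.2 and D.2, and the chart-domain step in the proof of Theorem D.5).

The ball is strongly convex with $\alpha=\frac14\cot(\rho/2)$. There is a constant $C_E$ such that, for each sufficiently large power of two $N$, all sufficiently large $b$, all $x,q\in\mathcal C$, and each binary step $\eta\in(0,1]$:

- the computed chord length $\hat d$ satisfies $|\hat d-d|=O(u_b)$;
- the last Euler node $w$ satisfies $\|w\|<\pi$ and $d(\operatorname{Exp}_ow,\gamma_{xq}(\eta))\le C_E\eta^2\hat d^{\,2}/N+O(u_b)$;
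- converting a coordinate vector to a stored rotation adds an error of at most $c_{\rm out}u_b$.

The implied constants may depend on $N$. Fix such an $N\ge2C_E/(\theta\alpha)$.

*Endpoint.* For $\eta\le\frac12$, the distance in the second item is at most $\theta\beta+O(u_b)$, where $\beta=\alpha\eta(1-\eta)d^2$. The ball of radius $\theta\beta$ about $\gamma_{xq}(\eta)$ lies in $\mathcal C$, so $\|w\|\le\rho+Ku_b$.

Before conversion, multiply $w$ by the representable number $1-Ju_b$, where $J$ is a sufficiently large fixed integer. The rounded product has norm at most

$$(1+u_b)(1-Ju_b)(\rho+Ku_b)\le\rho-c_{\rm out}u_b.$$

The stored rotation is therefore feasible. Since $\operatorname{Exp}_o$ is nonexpansive on $\mathrm{SO}(3)$ and $\beta\le\eta\Delta$, condition (2) holds with $u=O(u_b)$. Strong convexity gives $\varepsilon_u=O(u_b)$.

*Step and stopping rule.* Choose $b$ so that $u_b\le c\varepsilon$ with $c$ sufficiently small. Let $\hat g$ be the computed value of $g=\operatorname{gap}(x)$. Stop if $\hat g\le\varepsilon/2$, in which case $g\le\varepsilon$.

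Otherwise $g\ge\varepsilon/3\ge\varepsilon_u$ and $d\ge\varepsilon/(3G)$, so $\hat g$ and $\hat d$ have relative errors at most $1/10$. The floating-point value of $\frac12\min\{1,\hat g/(L\hat d^{\,2})\}$ is then at most $\frac12$ and lies in $[\bar\eta/4,\bar\eta]$. Use it as the step. Theorem 4.1(ii), applied with $\varepsilon/3$, bounds the number of iterations. □

### A.4 Proof of Theorem 5.1

Inserting a longest $\tau$-flat chord into (1) gives the left inequality.

For the right inequality, work in the coordinates $\operatorname{Log}_o$ on $V$. On $U$, the coordinate distance $|\cdot|$ and the distance $d$ agree within a factor $\Lambda$. Let $\Gamma$ denote the Christoffel symbols, and call $\sigma''+\Gamma(\sigma)(\sigma',\sigma')$ the *residual* of a curve $\sigma$.

**Lemma A.3** (touching curves)**.** *For each $v_0>0$ there are $h_0\in(0,\frac12]$ and $K$ with the following property. Let $\sigma\colon[-\frac12,\frac12]\to\mathcal C$ be smooth, with $\sigma(0)\in\partial\mathcal C$, $|\sigma'|\le v_0$, and residual of norm at most $a$. Then $\Delta(\sigma(-h),\sigma(h))\le Kah^2$ for $0<h\le h_0$.*

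*Proof.* Let $\xi$ be the geodesic with the same position and velocity as $\sigma$ at $0$. For a uniform $h_0$, it stays in $U$ with bounded speed when $|t|\le h_0$. The map $(y,v)\mapsto\Gamma(y)(v,v)$ is Lipschitz on compact sets, so $f=\sigma-\xi$ satisfies

$$|f''|\le a+K(|f|+|f'|),\qquad f(0)=f'(0)=0.$$

Grönwall's inequality gives $|f'(t)|\le Ka|t|$, and hence $|f(t)|\le Kat^2$. The midpoint of $\xi(-h)$ and $\xi(h)$ is the boundary point $\sigma(0)$. The claim follows because the midpoint map is Lipschitz on $U\times U$. □

It suffices to prove, for every chord of length $d>0$ and depth $\Delta$, that

$$\ell_{\mathcal C}(\tau)\ge\frac{c\,\tau d^2}{\Delta+\tau d}. \tag{7}$$

This is immediate if $\Delta\le\tau d$. The remaining cases are separated by a small constant $c_1$, fixed below.

*Deep chords: $\Delta\ge c_1d$.* The coordinate ball of radius $r$ about $o$ lies in $\mathcal C$ and touches $\partial\mathcal C$. Apply Lemma A.3 to a great circle of its bounding sphere through a touching point. This gives chords of length at least $ch$ and depth at most $Kh^2$. Taking $h$ to be a small multiple of $\tau$ shows that $\ell_{\mathcal C}(\tau)\ge c\tau$. Since $d^2/\Delta\le D/c_1$, (7) follows.

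*Shallow chords: $\tau d<\Delta<c_1d$.* Parametrize the chord as $\gamma\colon[-1,1]\to\mathcal C$ with constant speed, and let $p$ be a boundary point nearest to $\gamma(0)$. Fix a smooth function $\phi$ supported in $[-\frac12,\frac12]$ with $\phi(0)=1$. In coordinates, set

$$\sigma_s(t)=\gamma(t)+s\,\phi(t)\,(p-\gamma(0)),\qquad0\le s\le1.$$

Since $\sigma_1(0)=p$, there is a least $s_*$ for which $\sigma_{s_*}(t_*)\in\partial\mathcal C$ for some $|t_*|\le\frac12$. For each $|t|\le\frac12$, the path $s\mapsto\sigma_s(t)$ starts in $\mathcal C$ and avoids $\partial\mathcal C$ when $s<s_*$. Thus the whole curve $\sigma=\sigma_{s_*}$ lies in $\mathcal C$.

We have $\|\sigma-\gamma\|_{C^2}\le K\Delta$, and $\gamma$ has zero residual. Hence $\sigma$ has uniformly bounded speed and residual at most $K\Delta$. Apply Lemma A.3 at $t_*$. For $h\le h_0$, the chord joining $\sigma(t_*-h)$ and $\sigma(t_*+h)$ has depth at most $K\Delta h^2$. Its length is at least

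$$\Lambda^{-1}\big(hd/\Lambda-K\Delta h\big)\ge\frac{hd}{2\Lambda^2},$$

provided $c_1$ is small. Take $h=c_2\tau d/\Delta$ with a sufficiently small constant $c_2\le h_0$. The new chord is then $\tau$-flat and has length at least $c\tau d^2/\Delta$. This proves (7). □

### A.5 Proofs of Theorem 5.2 and Corollary 5.3

The monotonicity properties stated after (1) give $\varepsilon_u\asymp u/\alpha_{\mathcal C}(\sqrt u)$ for $u\le1$. Theorem 5.1 gives the last equivalence in Theorem 5.2(i). By Theorem 4.1(i), a blocked point has gap below $\varepsilon_u$, so $E_{\mathcal C}(u)\le\varepsilon_u$. It remains to construct a blocked point.

*(1) Objectives.* By Assumption 2.3 and compactness, there is $\lambda_0>0$ such that the functions

$$F_{x,w}(y)=\tfrac12d^2(x,y)-\lambda_0\langle w,\operatorname{Log}_xy\rangle,\qquad x\in\mathcal C,\ \|w\|\le2,$$

are uniformly strongly convex on $\mathcal C$, with uniformly bounded gradients and Hessians. After multiplication by one positive constant, they all lie in $\mathcal F(L,G)$. Scaling changes neither targets nor blocked points, so we omit it.

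*(2) The point.* Let $\tau=c_3\sqrt u$, with $c_3\le1$ chosen in step (4). Take a $\tau$-flat chord of length $\ell=\ell_{\mathcal C}(\tau)>0$, with endpoints $y_1,y_2$ and midpoint $m$. Put $x=\gamma_{mo}(\tau\ell/D)$. Then $d(x,m)\le\tau\ell$, and Lemma A.1(ii) and flatness give

$$c\tau\ell\le\operatorname{clr}(x)\le2\tau\ell. \tag{8}$$

The smooth vector field $y\mapsto\operatorname{Log}_yy_1+\operatorname{Log}_yy_2$ vanishes at $m$, so its norm at $x$ is at most $K\tau\ell$. Let $w_0$ be the unit vector of Lemma A.2 at $x$. Since $\langle w_0,\operatorname{Log}_xy_2\rangle\le S_x(w_0)$, there is a constant $K_1$ with

$$S_x(w_0)\le K_1\tau\ell,\qquad\langle w_0,\operatorname{Log}_xy_1\rangle\ge-K_1\tau\ell. \tag{9}$$

*(3) Every target direction is nearly orthogonal to the gradient.* For small $u$, $d(x,y_1)\ge\ell/4$. Let $e$ be the unit vector in the direction $\operatorname{Log}_xy_1$, and set

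$$w=w_0+12K_1\tau e,\qquad F=F_{x,w}.$$

For small $u$ we have $\frac12\le\|w\|\le2$. Moreover $F(x)=0$ and $\operatorname{grad}F(x)=-\lambda_0w$. Testing with $y_1$ and using (9) gives $S_x(w)\ge2K_1\tau\ell\ge2S_x(w_0)$.

For any exact target $q$, the vector $v=\operatorname{Log}_xq$ therefore satisfies

$$\langle w,v\rangle\le S_x(w_0)+12K_1\tau\|v\|\le\tfrac12\langle w,v\rangle+12K_1\tau\|v\|.$$

Hence $\langle w,v\rangle\le24K_1\tau\|v\|$. If $z$ lies on the chord from $x$ to $q$ and $s=d(x,z)$, then, with $K_2=24\lambda_0K_1$,

$$F(z)\ge\tfrac12s^2-K_2\tau s\ge-\tfrac12K_2^2\tau^2. \tag{10}$$

*(4) The inward error cancels every decrease.* By Lemma A.1(i), $\langle w_0,\operatorname{Log}_xo\rangle\le S_x(w_0)-r/\Lambda$. For small $u$ it follows that

$$\langle\operatorname{grad}F(x),\operatorname{Log}_xo\rangle\ge\lambda_0\big(r/\Lambda-13K_1\tau D\big)\ge\frac{\lambda_0r}{2\Lambda}.$$

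The function $z\mapsto\langle\operatorname{grad}F(z),\operatorname{Log}_zo\rangle$ is uniformly Lipschitz. It is therefore at least $\lambda_0r/(4\Lambda)$ within a fixed distance $s_0$ of $x$.

Let $\hat z=\gamma_{zo}(u/D)$ be the output of $R_u$. If $s\le s_0$, convexity and (10) give

$$F(\hat z)\ge-\tfrac12K_2^2c_3^2u+\frac{\lambda_0r}{4\Lambda D}\,u>0$$

once $c_3$ is small. The constants $K_2$ and $s_0$ do not depend on $c_3$. If $s>s_0$, then $F(\hat z)\ge s_0^2/2-K_2\tau D-Ku>0$ for small $u$. Thus $x$ is blocked.

*(5) The objective gap.* The point $y=\operatorname{Exp}_x(\operatorname{clr}(x)\,w/\|w\|)$ is feasible. For small $u$,

$$F(y)=\tfrac12\operatorname{clr}(x)^2-\lambda_0\|w\|\operatorname{clr}(x)\le-\tfrac14\lambda_0\operatorname{clr}(x).$$

By (8), Theorem 5.1, and monotonicity of $\alpha_{\mathcal C}$,

$$F(x)-F^\star\ge c\,\tau\ell_{\mathcal C}(\tau)\ge\frac{c\,\tau^2}{\alpha_{\mathcal C}(\tau)}\ge\frac{c\,u}{\alpha_{\mathcal C}(\sqrt u)}.$$

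This proves Theorem 5.2(i).

*(6) Arbitrary rules.* Take $p,n$ from Lemma A.2 applied at $o$, and let $F=F_{p,n}$. Since $S_p(n)=0$, Lemma A.1(i) gives $F(y)\ge\lambda_0\operatorname{clr}(y)/\Lambda$ on $\mathcal C$, and $F^\star=F(p)=0$. Every output of $R_u$ has clearance at least $ur/(D\Lambda^2)$. This proves Theorem 5.2(ii). □

*Proof of Corollary 5.3.* By Theorem 5.2, $E_{\mathcal C}(u)=O(u)$ exactly when

$$\alpha_0:=\inf_{\tau>0}\alpha_{\mathcal C}(\tau)=\inf_{x\ne y}\Delta(x,y)/d^2(x,y)>0.$$

Strong convexity implies this. Conversely, apply Lemma A.1(ii) to the chord from $x$ to $\gamma_{xy}(\frac12)$. For $t\le\frac12$ it gives $\operatorname{clr}(\gamma_{xy}(t))\ge\alpha_0t\,d^2(x,y)/(2\Lambda^2)$. By symmetry, $\mathcal C$ is strongly convex with modulus $\alpha_0/(2\Lambda^2)$.

For (ii), compactness and continuity of $\Delta$ show that $\ell_{\mathcal C}(\tau)$ decreases to $\ell_{\mathcal C}(0)$ as $\tau\downarrow0$. □

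*Table 1.* The first row follows from $\alpha\le\alpha_{\mathcal C}(\tau)\le\alpha_{\mathcal C}(1)$ and Theorem 5.1. The bodies in the last row contain boundary segments. For the unit $\ell_p$ ball, Clarkson's inequality gives $\|\frac{x+y}2\|_p^p\le1-\|\frac{x-y}2\|_p^p$, so $\Delta\ge cd^p$. The chord with endpoints $((1-s^p)^{1/p},\pm s,0,\dots,0)$ has length $2s$ and depth at most $4s^p$. Together these give $\ell_{\mathcal C}(\tau)\asymp\tau^{1/(p-1)}$.

### A.6 Proof of Theorem 6.1

Let $\tau_0=\sqrt u\le1$ and $a=\alpha_{\mathcal C}(\tau_0)$. The quotient in (1) is continuous and diverges as the chord length tends to zero. It therefore attains its infimum at a chord with endpoints $q,q'$. Let $d$, $m$, and $\Delta$ be its length, midpoint, and depth, and put

$$e=(q-q')/d,\qquad\tau=ad=\Delta/d+\tau_0.$$

By Theorem 5.1, it suffices to obtain an objective gap of at least $cu/a=cud/\tau$.

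*(1) Large $\tau$.* If $\tau>r/(40D)$, a gap of order $u$ suffices. Let $p\in\mathcal C$ be farthest from $o$. Take $F(y)=-\langle p-o,y\rangle$ and $x=x'=p+(u/D)(o-p)$. The unique target is $p$, every update lies within $u$ of $x$, and $F(x)-F^\star\ge ur^2/D$. From now on, assume $\tau\le r/(40D)$.

*(2) Exposing the endpoints.* Let $n$ be a unit outward normal at a boundary point nearest to $m$. The supporting hyperplane gives

$$0\le\operatorname{clr}(y)\le\Delta/4-\langle n,y-m\rangle,\qquad y\in\mathcal C. \tag{11}$$

Taking $y=q$ and $y=q'$ yields $|\langle n,e\rangle|\le\Delta/(2d)=(\tau-\tau_0)/2$.

Put $\varphi(s)=as^2-\tau_0s$, so that $\varphi(d)=\Delta$ and $\varphi'(d)=2\tau-\tau_0>0$. For $y\in\mathcal C$,

$$\Delta+(2\tau-\tau_0)\langle e,y-q\rangle\le\varphi(|y-q'|)\le\Delta(y,q')\le\Delta-2\langle n,y-q\rangle.$$

The first inequality uses strict convexity of $\varphi$ and $|y-q'|\ge d+\langle e,y-q\rangle$, and it is strict unless $y=q$. The second is (1), and the third is (11) at the midpoint of $y$ and $q'$.

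Thus $q$ uniquely maximizes $\langle w,\cdot\rangle$ over $\mathcal C$, where $w=n+(\tau-\tau_0/2)e$. Symmetrically, $q'$ uniquely maximizes $\langle w',\cdot\rangle$, where $w'=n-(\tau-\tau_0/2)e$. With $\nu=n-\langle n,e\rangle e$, we can write

$$w=\nu+te,\qquad w'=\nu-t'e,\qquad t,t'\in[\tau/2,3\tau/2].$$

*(3) Placing the cycle.* Let $c_0=\min\{1/(60\alpha_{\mathcal C}(1)),\,r/(24D),\,D/2\}$, and define

$$\lambda=\frac{c_0u}{\tau^2},\quad s=\lambda(t+t'),\quad A=\frac{(d+s)t}{t+t'},\quad A'=\frac{(d+s)t'}{t+t'},\quad H=t'A=tA'.$$

Since $\tau\ge\tau_0$ and $d\ge\tau_0/\alpha_{\mathcal C}(1)$, we have $\lambda\le c_0$ and $s\le3c_0\tau_0\le d/20$. Consequently $A,A'\in[d/4,4d/5]$ and $\tau d/4\le H\le\tau d$.

Inequality (11) at $o$ gives $\langle\nu,m-o\rangle\ge r-\tau D/4-\tau D/2\ge r/2$. Put $\mu=H/\langle\nu,m-o\rangle$. The segment $I=(1-\mu)[q',q]+\mu o$ lies in $\mathcal C$ and is parallel to $e$. Each point of $[q',q]$ is moved by at most

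$$\mu D\le2\tau dD/r\le d/20. \tag{12}$$

Hence $I$ contains a point $x$ with $\langle e,q-x\rangle=A$, as well as the point $x'=x+se$. Then $\langle e,x'-q'\rangle=A'$ and $\langle\nu,q-x\rangle=\langle\nu,q'-x'\rangle=H$. It follows that

$$\langle w',q-x\rangle=0=\langle w,q'-x'\rangle. \tag{13}$$

*(4) The two updates.* Take

$$F(y)=\tfrac12\langle e,y-x\rangle^2-\lambda\langle w,y-x\rangle,$$

which lies in $\mathcal F(1,2D)$. Its gradients at $x$ and $x'$ are $-\lambda w$ and $-\lambda w'$, so the unique targets are $q$ and $q'$.

Let $v=(q-x)/|q-x|$, and let $\psi$ be the angle between $v$ and $e$. By (12), $\tan\psi\le\mu D/A\le8\tau D/r$. Since $\lambda w=\lambda w'+se$, equation (13) gives

$$F(x+hv)=\tfrac12h^2\cos^2\psi-hs\cos\psi.$$

The short step has length $s\cos\psi$, and the line-search step has length $s/\cos\psi$. Neither reaches $q$, because $s<A$. Their endpoints are at distances $s\sin\psi$ and $s\tan\psi$ from $x'$. Both distances are at most $3\lambda\tau\cdot8\tau D/r\le u$. The argument from $x'$ is symmetric.

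*(5) The objective gap.* The orthogonal projections of $x$ and $x'$ onto the line through $q$ and $q'$ lie in $[q',q]$. Each projection lowers $F$ by exactly $\lambda H\ge c_0ud/(4\tau)$. □

### A.7 Proof of Theorem 6.3

*The realization.* Leave an exact endpoint $(y,z)$ unchanged if $z>1$. Otherwise return

$$\big(\operatorname{sgn}(y)\max\{|y|,u/2\},\ \min\{z+u/2,1\}\big),\qquad\operatorname{sgn}(0):=1.$$

The error is at most $u$. Raising $z$ toward $1$ preserves feasibility. If $y$ is also changed, feasibility follows from $(u/2)^p+(1-u/2)^p\le1$.

*The invariant.* Put

$$\kappa=\frac1{16p},\qquad\Psi(y,z)=z+\kappa y^2,\qquad\delta_0=\tfrac12(u/2)^{1/(p-1)},\qquad\varepsilon=\delta_0\sqrt{2\kappa u}.$$

We show that every iterate satisfies $z\le1$, $|y|\ge u/2$, and $\Psi\ge\varepsilon$. These conditions hold at $(\frac12,1)$.

Suppose they hold at $(y,z)$. Set $t=|y|\le1$, $a=t^{p/(p-1)}$, and $\omega=(1+a)^{1/p}\in[1,2]$. The equality case of Hölder's inequality shows that the target is $(-\operatorname{sgn}(y)\delta,\ z_q)$, where

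$$\delta=\frac{t^{1/(p-1)}}\omega\ge\delta_0,\qquad z_q=1-\frac1\omega\in\Big[\frac a{4p},1\Big).$$

Since $t(t+\delta)\le2a$, we have $z_q\ge2\kappa t(t+\delta)$. For any step $\eta\in[0,1]$, the value of $\Psi$ at the exact endpoint is therefore

$$
\begin{aligned}
&(1-\eta)z+\kappa t^2+\eta\big[z_q-2\kappa t(t+\delta)\big]+\kappa\eta^2(t+\delta)^2\\
&\qquad\ge(1-\eta)\varepsilon+\kappa\eta^2\delta_0^2\ \ge\ \varepsilon-\frac{\varepsilon^2}{4\kappa\delta_0^2}\ =\ \varepsilon-\frac u2.
\end{aligned}
$$

The exact endpoint has height at most $1$. The realization does not decrease $|y|$, and it either adds $u/2$ to the height or sets the height to $1\ge\varepsilon$. All three conditions are thus restored.

Finally, $F^\star=0$, $F\ge\Psi$, and $\varepsilon\ge u^{\frac12+\frac1{p-1}}/(8\sqrt p)$. □
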